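# THE RANGE OF MAXIMUM LIKELIHOOD DISCREPANCIES COMPATIBLE WITH A SPECIFIED GLOBAL MINIMIZER IN FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the maximum likelihood discrepancy of a $p\times p$ covariance matrix can be when its best $k$-factor fit is a specified matrix with positive unique variances. We prove an upper bound, and a lower bound based on an explicit construction with guaranteed global optimality. The bounds agree asymptotically as $p\to\infty$ for one factor with arbitrary loadings, and for any fixed number of factors if the leverages of the standardized loadings tend to zero. In these cases they give a sharp threshold beyond which every nonnegative discrepancy is attainable. For one factor we also give a non-asymptotic sufficient condition. It shows that in the example of Chun and Shapiro, where the value 1.3601 was reached numerically, the attainable range is $[0,\infty)$.

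**Key words.** Model misspecification, factor analysis, maximum likelihood, discrepancy function, global optimality, Heywood case, logarithmic Voronoi cell.

**AMS subject classifications.** 62H25, 90C26

**1. Introduction.** A simulation study of a misspecified covariance structure requires a population matrix whose best fit, and whose distance from that fit, are known. Cudeck and Browne [8] generated such matrices from the first order optimality conditions, and Lai [9] treated mean and multiple group structures. Chun and Shapiro [7] posed the problem of making the range of discrepancies as large as possible. Under regularity assumptions they proved that the first order conditions imply global optimality in some unspecified neighborhood [7, Proposition 2.1]. They also proved that the admissible perturbations form a convex set, which is bounded in factor analysis. To find large discrepancies they used semidefinite programs based on local optimality conditions, followed by numerical rescaling.

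For maximum likelihood this convex set is, up to translation and its singular boundary points, the logarithmic Voronoi cell of Alexandr and Hoşten [1]. They describe the cell for several models, including linear concentration models and the bivariate correlation model. In [2] they use such cells to maximize divergence from discrete models. We know of no earlier determination of the range of discrepancies in factor analysis, which is the subject of this paper.

We work with the Maximum Likelihood (*ML*) discrepancy function and the $k$-factor model, $1\le k<p$:

$$F(S,\Sigma)=\ln|\Sigma|-\ln|S|+\mathrm{Tr}(S\Sigma^{-1})-p,$$

$$\mathfrak S_k=\{LL^T+\Psi\succ0:\ L\in\mathbb R^{p\times k},\ \Psi\succeq0\text{ diagonal}\}.$$

The set $\mathfrak S_0$ consists of the positive definite diagonal matrices. Fix $\Sigma_0=\Lambda_0\Lambda_0^T+\Psi_0\in\mathfrak S_k$ with $\Psi_0\succ0$, and let

$$\delta^*=\sup\{F(S,\Sigma_0):\ S\succ0,\ \Sigma_0\text{ minimizes }F(S,\cdot)\text{ over }\mathfrak S_k\}.$$

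We call $\delta$ *attainable* if $\delta=F(S,\Sigma_0)$ for some $S\succ0$ having $\Sigma_0$ as its *unique* global minimizer.

Put $\varphi(\tau)=-\ln(1-\tau)-\tau$ for $0\le\tau<1$, and $\varphi(\tau)=\infty$ for $\tau\ge1$. For one factor, let $\kappa=-\ln|R_0|$, where $R_0$ is the correlation matrix of $\Sigma_0$. Our main result, Theorem 2.2, then gives

$$\varphi\big((1-Cp^{-1/8})_+\sqrt{p\kappa}\,\big)\le\delta^*\le\varphi\big(\sqrt{p\kappa}\,\big), \tag{1.1}$$

where $C$ is an absolute constant. All values below the left side are attainable. The theorem gives bounds for every $k$, and these match asymptotically when $k$ is fixed and the leverages tend to zero (Corollary 2.4). Theorem 2.7 is a one-factor construction with no unspecified constants. In particular $\delta^*$ can be infinite. The remark after Proposition 2.2 of [7], which infers bounded discrepancies from bounded perturbations, therefore does not hold for *ML*.

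We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the spectral norm, $e_i$ for the coordinate vectors, and $x_+=\max\{x,0\}$. For $A\succ0$ of order $n$ we put $h(A)=\mathrm{Tr}A-\ln|A|-n\ge0$.

Section 2 contains the construction and all proofs. Section 3 applies them to the example of [7], and Section 4 describes what remains open.

**2. Theoretical Analysis.** Both $F$ and $\mathfrak S_k$ are invariant under rescaling of the variables. We may therefore assume that

$$\Sigma_0=I+BB^T,\qquad B=\Psi_0^{-1/2}\Lambda_0 .$$

The rows of $B$ are denoted by $b_i^T$. Put $\Omega=\Sigma_0^{-1/2}$. Then $\Omega\preceq I$, and $\Omega x=x$ whenever $B^Tx=0$.

For $S=\Sigma_0+X$, the first order conditions [8] say that $\Sigma_0^{-1}X\Sigma_0^{-1}$ annihilates $B$ and has zero diagonal. Since $\Sigma_0^{-1}B=B(I+B^TB)^{-1}$, they reduce to

$$XB=0,\qquad \mathrm{diag}\,X=0. \tag{2.1}$$

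Under (2.1) we have $\Omega S\Omega=I+X$, and hence

$$F(S,\Sigma_0)=-\ln|I+X|,\qquad F(S,\Sigma)-F(S,\Sigma_0)=F(\Sigma_0,\Sigma)+\mathrm{Tr}(X\Sigma^{-1}). \tag{2.2}$$

The next lemma is a strict form of the rescaling property in [7, Corollary 2.4].

**LEMMA 2.1.** *Let $X\succeq-I$ satisfy (2.1), and suppose that*

$$-\mathrm{Tr}(X\Sigma^{-1})\le F(\Sigma_0,\Sigma) \tag{2.3}$$

*for all $\Sigma=LL^T+\Psi\in\mathfrak S_k$ with $\Psi\succ0$. Then, for $0\le s<1$, the matrix $\Sigma_0$ is the unique minimizer of $F(\Sigma_0+sX,\cdot)$ over $\mathfrak S_k$.*

*Proof.* By continuity (2.3) holds on all of $\mathfrak S_k$. The matrix $S=\Sigma_0+sX$ is positive definite, and for it the difference in (2.2) is at least $(1-s)F(\Sigma_0,\Sigma)$. $\square$

Our perturbations have the following form. Take unit vectors $u_1,\dots,u_m$, $m\ge2$, with disjoint supports and with $B^Tu_a=0$. Define

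$$X_t=-c\sum_{a\ne a'}u_au_{a'}^T,\qquad c=\frac t{m-1},\qquad 0\le t\le1, \tag{2.4}$$

where the sum is over ordered pairs. This matrix satisfies (2.1). Its eigenvalues are $-t$ (once), $c$ ($m-1$ times) and zero. The resulting discrepancy is

$$\delta_m(t)=-\ln(1-t)-(m-1)\ln\Big(1+\frac t{m-1}\Big)\ge\varphi(t), \tag{2.5}$$

which increases continuously from $0$ to $\infty$ on $[0,1)$.

The main competitors of $\Sigma_0$ will be Heywood cases, that is, fits with a zero unique variance. For a correlation matrix $R\succ0$, let

$$R^{[i]}=Re_ie_i^TR+\mathrm{diag}(1-R_{i1}^2,\dots,1-R_{ip}^2)\in\mathfrak S_1.$$

This matrix agrees with $R$ on the diagonal and in row and column $i$. The Schur complement of its $(i,i)$ entry is diagonal, so its inverse vanishes in all other positions. Therefore

$$|R^{[i]}|=\prod_{l\ne i}(1-R_{il}^2),\qquad F(R,R^{[i]})=\ln|R^{[i]}|-\ln|R|. \tag{2.6}$$

**2.1. Any Number of Factors.** We use two measures of the cost of losing a factor:

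$$\kappa=\min_{1\le j\le k}\ \frac1j\inf_{\Sigma\in\mathfrak S_{k-j}}F(\Sigma_0,\Sigma),$$

$$\bar\kappa=\min_{\|v\|=1}\Big\{\sum_{i=1}^p\ln\big(1+(b_i^Tv)^2\big)-\ln\big(1+\|Bv\|^2\big)\Big\}.$$

For $k=1$ both equal $-\ln|R_0|$, so the following theorem contains (1.1).

**THEOREM 2.2.** *For each $k$ there is a constant $C_k$ such that the following holds for all $p>k$, all $\Lambda_0$ and all diagonal $\Psi_0\succ0$.*

(i) $\delta^*\le\varphi(\sqrt{p\bar\kappa})$.

(ii) *Let $\tau=(1-C_kp^{-1/8})_+\sqrt{p\kappa}$. Every $\delta\in[0,\varphi(\tau))$ is attainable by a perturbation of the form (2.4).*

*Proof of* (i). Let $\Sigma_0$ be a minimizer for $S=\Sigma_0+X\succ0$, and put $\delta=F(S,\Sigma_0)$. Let $v$ attain $\bar\kappa$, and write $S=S_1+S_2$ with

$$S_1=I+X+Bvv^TB^T,\qquad S_2=B(I-vv^T)B^T.$$

If $\Sigma_1\in\mathfrak S_1$, then $\Sigma_1+S_2\in\mathfrak S_k$. The function $F$ is twice the Kullback–Leibler divergence between centered normal laws, and adding the same independent noise to two laws cannot increase their divergence. Hence

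$$\delta\le F(S_1+S_2,\Sigma_1+S_2)\le F(S_1,\Sigma_1).$$

Let $R$ be the correlation matrix of $S_1$. By (2.1) and (2.2), $-\ln|R|=\delta+\bar\kappa$. Take for $\Sigma_1$ the matrix $R^{[i]}$, rescaled to have the diagonal of $S_1$. Then (2.6) gives

$$\sum_{l\ne i}R_{il}^2\le-\ln|R^{[i]}|\le\bar\kappa .$$

Summing over $i$ yields $\|R-I\|^2\le p\bar\kappa$. We may assume $p\bar\kappa<1$. The eigenvalues $x_i$ of $R-I$ sum to zero, so

$$\delta\le-\ln|R|=\sum_i\big(x_i-\ln(1+x_i)\big)\le\sum_{n\ge2}\frac{\|R-I\|^n}{n}\le\varphi(\sqrt{p\bar\kappa}).\qquad\square$$

The last estimate is the usual self-concordance bound for the log-determinant [13].

For part (ii) we need some preparation. Given $\Sigma=LL^T+\Psi\in\mathfrak S_k$, put

$$E=\Omega(\Sigma-\Sigma_0)\Omega,\qquad\varepsilon=\|E\|,\qquad\Delta=I-\Psi .$$

The value $F(\Sigma_0,\Sigma)$ is the sum of $\chi(x)=\ln(1+x)-x/(1+x)$ over the eigenvalues of $E$. Since $\chi'(x)=x/(1+x)^2$, we have $\chi(x)\ge x^2/2$ for $-1<x\le0$, and

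$$F(\Sigma_0,\Sigma)<\tfrac18\ \Rightarrow\ \varepsilon^2\le8F(\Sigma_0,\Sigma),\qquad \varepsilon\le\tfrac12\ \Rightarrow\ F(\Sigma_0,\Sigma)=\tfrac12\varepsilon^2+O(\varepsilon^3). \tag{2.7}$$

Constants in $O(\cdot)$ depend only on $k$. For matrices the symbol refers to the Frobenius norm.

**LEMMA 2.3.** *If $p>4k$, there is a set $H_0$ of $4k$ indices such that $\sum_{i\notin H_0}\Delta_{ii}^2\le\varepsilon^2$.*

*Proof.* Take a subspace of dimension $p-2k$ orthogonal to the columns of $B$ and $L$. The compressions of $\Delta$ and $-E$ to this subspace coincide. Let $\nu_1\ge\dots\ge\nu_{p-2k}$ be their eigenvalues, so that $\sum\nu_l^2\le\varepsilon^2$. By Cauchy interlacing, the decreasingly ordered diagonal entries of $\Delta$ satisfy $\Delta_{(l)}\ge\nu_l\ge\Delta_{(l+2k)}$. Discard the first $2k$ and the last $2k$ entries. A remaining positive $\Delta_{(l)}$ is at most $\nu_{l-2k}$, and a remaining negative one is at least $\nu_l$. No $\nu_l$ is used twice in these comparisons. $\square$

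*Proof of Theorem* 2.2(ii). Put $\omega=p^{1/8}$. We may assume $\tau>0$. Then $\kappa>0$ and $\omega>C_k$, so by enlarging $C_k$ we may take $p$ as large as needed. None of the implied constants below depends on $C_k$.

*Construction.* We remove $\lceil\omega^4\rceil$ disjoint *layers* of at most $k$ indices, one after another. Each layer indexes a basis of maximal volume chosen from the rows of $B$ not yet removed. It is empty if those rows are all zero. Let $J$ be the set of indices left at the end. By Cramer's rule, each $b_i$, $i\in J$, is a combination of the rows of any one layer with coefficients in $[-1,1]$.

Let $n=\lceil\omega\rceil$, and choose $m=\lfloor|J|/n\rfloor$ disjoint subsets of $J$ of size $n$. For each subset take a vertex of the polytope of vectors $x$ supported on it with $B^Tx=0$ and $|x_i|\le1$. A vertex has at least $n-k$ coordinates equal to $\pm1$, as in the rounding argument of [4]. Normalizing gives unit vectors $u_a$ with entries bounded in absolute value by $(n-k)^{-1/2}$.

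Let $X=X_t$ with $t=\min\{1,\tau\}$. Every column of $X$ has norm at most

$$r=\frac{t}{\sqrt{(m-1)(n-k)}}.$$

Here $m$ has order $\omega^7$ and $(m-1)(n-k)=p(1-O(1/\omega))$. For large $C_k$ it follows that

$$r\le\Big(1-\frac{C_k}{2\omega}\Big)\sqrt\kappa,\qquad r\le1,\qquad c=O(r\omega^{-3}). \tag{2.8}$$

By Lemma 2.1 and (2.5) it suffices to prove (2.3). Suppose that it fails for some $\Sigma=LL^T+\Psi$ with $\Psi\succ0$. Write $\Sigma^{-1}=\Psi^{-1}-WW^T$ with $W\in\mathbb R^{p\times k}$. Our supposition is

$$g:=-\mathrm{Tr}(X\Sigma^{-1})=\mathrm{Tr}(XWW^T)>f:=F(\Sigma_0,\Sigma).$$

In particular $\Sigma\ne\Sigma_0$, so $\varepsilon>0$.

*Step 1: $\Sigma$ is close to $\Sigma_0$.* Let $A=(I+E)^{-1}$, $\alpha=\|A-I\|_{op}$ and $U=[u_1,\dots,u_m]$. Then $g/c$ is the sum of the off-diagonal entries of

$$U^TAU=U^T\Sigma^{-1}U=U^T\Psi^{-1}U-U^TWW^TU.$$

The matrix $U^T\Psi^{-1}U$ is diagonal. By Weyl's inequality at most $k$ of its entries exceed $1+\alpha$. The corresponding rows and columns contribute at most $2k\sqrt m\,\alpha$ to $g/c$. On the other indices, $U^TWW^TU$ is positive semidefinite, of rank at most $k$, and bounded by $2\alpha I$. These indices contribute at most its trace, and hence at most $2k\alpha$. Thus

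$$\alpha-\ln(1+\alpha)\le h(A)=f<g=O(\alpha/\sqrt m).$$

It follows that $\alpha=O(m^{-1/2})$ and $f=O(1/m)$. By (2.7),

$$\varepsilon=O(\omega^{-7/2}),\qquad f=\tfrac12\varepsilon^2\big(1+O(1/\omega)\big). \tag{2.9}$$

Let $H=\{i:|\Delta_{ii}|>\omega\varepsilon\}$. Lemma 2.3 gives $|H|\le4k$. For $i\notin H$ we have $\Psi_{ii}\ge1/2$, and so $|\Psi_{ii}^{-1}-1|\le2\omega\varepsilon$.

*Step 2: directions avoiding $H$.* Let $\mathcal L=\{x:B^Tx=0,\ x_i=0\text{ for }i\in H\}$. We claim that

$$\|W^Tx\|^2=O(\omega^2\varepsilon^2/r)\quad\text{for all unit vectors }x\in\mathcal L. \tag{2.10}$$

Put $s=\|L^Tx\|^2$. The vector $\Omega LL^Tx=Ex+\Omega\Delta x$ has norm at most $2\omega\varepsilon$, and so $s\le2\omega\varepsilon$. If $s>0$, then

$$\Sigma'=\Sigma-LL^Txx^TLL^T/s\in\mathfrak S_{k-1}.$$

The matrix $E'=\Omega(\Sigma'-\Sigma_0)\Omega$ satisfies

$$\|E'\|\le\varepsilon+4\omega^2\varepsilon^2/s\le6\omega^2\varepsilon^2/s.$$

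Either $\|E'\|\ge1/2$, or $r^2\le\kappa\le F(\Sigma_0,\Sigma')=O(\|E'\|^2)$. In both cases $r=O(\|E'\|)$, whence $s=O(\omega^2\varepsilon^2/r)$. Finally, $\Sigma^{-1}\succeq2I-\Sigma$ gives

$$\|W^Tx\|^2\le x^T(\Psi^{-1}-2I+\Psi)x+s\le2\omega^2\varepsilon^2+s .$$

This proves (2.10).

Let $j=|H\cap J|$. If $j=0$, the range of $X$ lies in $\mathcal L$. Since $X\preceq cI$ and $W$ has rank at most $k$, we get $g=O(c\omega^2\varepsilon^2/r)=O(f/\omega)$. This contradicts $g>f$. Hence $j\ge1$.

*Step 3: each index of $H\cap J$ uses up a factor.* Let $P$ be the $p\times j$ matrix with columns $e_i$, $i\in H\cap J$. Put $Q=PP^T$ and $y=\|(I-Q)EP\|$. We show that

$$j\kappa+y^2\le\big(1+O(1/\omega)\big)f. \tag{2.11}$$

At least $\omega^4-4k$ layers are disjoint from $H$. For each $i\in H\cap J$, average the representations of $b_i$ over these layers. This gives a $p\times j$ matrix $N$ whose rows indexed by $H$ vanish, with $B^TN=B^TP$ and $N=O(\omega^{-2})$. Set $V=P-N$. Then

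$$B^TV=0,\qquad V^TP=I,\qquad \Omega V=V,\qquad\Omega P=P+O(\omega^{-2}).$$

Let $D=P^T\Delta P$ and $Y=(\Sigma-\Sigma_0)V-\Delta N$. We have

$$LL^TV=PD+Y,\qquad \Omega Y=EP+O(\varepsilon/\omega),\qquad V^TY=P^TEP+O(\varepsilon/\omega).$$

The diagonal entries of $D$ exceed $\omega\varepsilon$ in absolute value. Hence $M=V^TLL^TV=D+V^TY$ is invertible, with $M^{-1}=O(1/(\omega\varepsilon))$. In particular $j\le k$, and $L^TVM^{-1}V^TL$ is an orthogonal projection of rank $j$. The matrix $\Psi+PDP^T$ is $\Psi$ with $j$ diagonal entries replaced by 1. Consequently

$$\Sigma''=\Psi+PDP^T+L(I-L^TVM^{-1}V^TL)L^T\in\mathfrak S_{k-j}.$$

Put $Z=Y-PV^TY$. Then $LL^TV=PM+Z$ and $\Omega Z=(I-Q)EP+O(\varepsilon/\omega)$. Expanding gives

$$\Sigma''=\Sigma-P(V^TY)P^T-PZ^T-ZP^T-ZM^{-1}Z^T.$$

The preceding estimates now yield

$$E'':=\Omega(\Sigma''-\Sigma_0)\Omega=(I-Q)E(I-Q)+O(\varepsilon/\omega).$$

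Therefore $\|E''\|^2+2y^2\le\varepsilon^2(1+O(1/\omega))$. Since $j\kappa\le F(\Sigma_0,\Sigma'')$, inequality (2.11) follows from (2.7) and (2.9). It implies in particular that $r\le\sqrt\kappa=O(\varepsilon)$.

*Step 4: estimation of $g$.* Let $T=I-VP^T=I-Q+NP^T$, so that $\|T\|_{op}\le2$. The columns of $X$ are supported on $J$ and orthogonal to those of $B$. Hence the range of $TX$ lies in $\mathcal L$. Inserting $I=T+VP^T$ on both sides of $X$ gives

$$g=\mathrm{Tr}(W^TTXT^TW)+\mathrm{Tr}\big[(P^TXP)(V^TWW^TV)\big]+2\,\mathrm{Tr}\big[(TXP)^TWW^TV\big].$$

By $X\preceq cI$ and (2.10), the first term is at most $O(c\omega^2\varepsilon^2/r)=O(\varepsilon^2/\omega)$. For the other two terms we use that, if $B^Tx=B^Tx'=0$, then

$$x^TWW^Tx'=x^T(\Psi^{-1}-I)x'+x^T(I-A)x',\qquad I-A=E+O(\varepsilon^2).$$

This shows that the off-diagonal entries of $V^TWW^TV$ are $O(\varepsilon)$. The matrix $P^TXP$ has zero diagonal and entries bounded by $c$. So the second term is $O(c\varepsilon)=O(\varepsilon^2/\omega)$.

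In the third term, the rows of $TXP$ indexed by $H$ vanish, and

$$\|XP\|\le\sqrt j\,r,\qquad TXP=(I-Q)XP+O(r\omega^{-2}),\qquad(\Psi^{-1}-I)N=O(\varepsilon/\omega).$$

The third term is therefore

$$2\,\mathrm{Tr}\big[(XP)^T(I-Q)EP\big]+O(r\varepsilon/\omega)\le2\sqrt j\,ry+O(\varepsilon^2/\omega).$$

Since $2\sqrt j\,ry\le(r/\sqrt\kappa)(j\kappa+y^2)$, relations (2.8), (2.9) and (2.11) give

$$g\le\Big(1-\frac{C_k}{2\omega}+O(1/\omega)\Big)f .$$

For $C_k$ large enough this contradicts $g>f$. $\square$

When no single variable dominates a factor, both bounds can be expressed through one eigenvalue.

**COROLLARY 2.4.** *Suppose that $B$ has rank $k$. Let $\gamma$ be the smallest eigenvalue of $B^TB=\Lambda_0^T\Psi_0^{-1}\Lambda_0$, and let $\mu=\max_ib_i^T(B^TB)^{-1}b_i$ be the largest leverage. For a constant $C_k'$ depending only on $k$,*

$$\varphi\Big(\big[1-C_k'(p^{-1/8}+\sqrt\mu)\big]_+\,\gamma\sqrt{p/2}\Big)\le\delta^*\le\varphi\big(\gamma\sqrt{p/2}\big),$$

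*and all nonnegative values below the left side are attainable. Thus, for fixed $k$, $p\to\infty$ and $\mu\to0$, the threshold for $\delta^*=\infty$ is $\gamma=(1+o(1))\sqrt{2/p}$.*

*Proof.* The upper bound follows from $\bar\kappa\le\gamma-\ln(1+\gamma)\le\gamma^2/2$.

For the lower bound we may assume that $p^{-1/8}+\sqrt\mu$ is small. Put $\gamma_0=\min\{\gamma,4/\sqrt p\}$. Consider any $\Sigma=LL^T+\Psi\in\mathfrak S_{k-j}$ with $F(\Sigma_0,\Sigma)\le j\gamma_0^2/2$. By (2.7), $\varepsilon=O(\gamma_0)$. Let $B_0$ be $B$ with the rows in the set $H_0$ of Lemma 2.3 replaced by zero. Then $B_0^TB_0\succeq(1-4k\mu)B^TB$. The range of $B_0$ therefore contains a $j$-dimensional subspace orthogonal to the columns of $L$. Its unit vectors $x$ satisfy

$$\|B^Tx\|^2\ge(1-4k\mu)\gamma_0,\qquad\max_ix_i^2\le2\mu,\qquad|x^T\Delta x|\le\varepsilon\sqrt{2\mu}.$$

Hence

$$\frac{x^T\Sigma x}{x^T\Sigma_0x}=\frac{1-x^T\Delta x}{1+\|B^Tx\|^2}\le1-\gamma_0\big(1-O(\sqrt\mu+\gamma_0)\big).$$

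By the Courant–Fischer theorem, $E$ has $j$ eigenvalues that are at most $-\gamma_0(1-O(\sqrt\mu+\gamma_0))$. The bound on $\chi$ at negative arguments gives

$$\kappa\ge\tfrac12\gamma_0^2\big(1-O(\sqrt\mu+p^{-1/2})\big).$$

Now apply Theorem 2.2(ii). If $\gamma_0=\gamma$, it gives the claim. Otherwise $\tau>1$, and every value is attainable. $\square$

**2.2. The One-Factor Model.** For $k=1$ we can verify (2.3) without error terms. We do so by allowing arbitrary covariances within groups of variables, as in multiple battery factor analysis [6]. Two lemmas are needed.

For $m\ge2$ and $x\in(0,\infty)^m$, let $\sqrt x$ be the vector of square roots and define

$$\Phi(x)=\min_\beta\ h\big(I+\mathrm{diag}\,\beta-\sqrt x\sqrt x^{\,T}\big),$$

where $\beta$ ranges over the vectors for which the argument is positive definite. Near the origin $\Phi$ behaves like $\sum_{a<a'}x_ax_{a'}$, whose square root is concave [12]. The following is a likelihood counterpart of that fact.

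**LEMMA 2.5.** *The function $\Phi$ is quasiconcave. For each $x$, the function $s\mapsto\Phi(sx)$ is an increasing bijection of $(0,\infty)$ onto itself.*

*Proof.* The objective has compact sublevel sets and a positive definite Hessian in $\beta$. So the minimizer is unique and depends smoothly on $x$. At the minimizer the inverse matrix has unit diagonal. With $\rho=(1-\sum_ax_a/(1+\beta_a))^{-1}>0$ and $\Gamma=\sum_a\beta_a$, this gives

$$\rho x_a=\beta_a(1+\beta_a),\qquad\beta_a>0,\qquad\rho=1+\Gamma. \tag{2.12}$$

By the envelope theorem,

$$\frac{\partial\Phi}{\partial x_a}=\frac{\rho}{1+\beta_a}-1=\frac{\Gamma-\beta_a}{1+\beta_a}>0.$$

Taking $\beta=0$ shows that $\Phi(sx)\to0$ as $s\to0$. Also $\Phi(sx)\to\infty$ as $s\to\infty$, because $h$ has bounded sublevel sets. This proves the second assertion.

Let $x$ move along a line with constant nonzero velocity $\dot x$. Put

$$\xi_a=\frac{\rho\dot x_a}{1+\beta_a},\qquad\zeta=\frac{\dot\rho}\rho,\qquad n_a=1+2\beta_a,\qquad q=1+\sum_a\frac{\beta_a^2}{n_a}.$$

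Differentiating (2.12) gives $n_a\dot\beta_a=(1+\beta_a)(\xi_a+\beta_a\zeta)$ and $q\zeta=\sum_a(1+\beta_a)\xi_a/n_a$. Therefore

$$\ddot\Phi=\sum_a\xi_a\Big(\zeta-\frac{\dot\beta_a}{1+\beta_a}\Big)=q\zeta^2-\sum_a\frac{\xi_a^2}{n_a}.$$

Suppose that $\dot\Phi=0$. Then $\sum_a\pi_a\xi_a=0$, where $\pi_a=1-\beta_a/\Gamma\in(0,1)$. Hence $q\zeta=\sum_a(1+\beta_a-n_a\pi_a)\xi_a/n_a$. Using $\pi_a^2<\pi_a$, we obtain

$$\sum_a\frac{(1+\beta_a-n_a\pi_a)^2}{n_a}<\sum_a\Big(1+\frac{\beta_a^2}{n_a}-\pi_a\Big)=q.$$

The Cauchy–Schwarz inequality now gives $\ddot\Phi<0$. Thus $\Phi$ has no interior minimum on any segment, and so it is quasiconcave. $\square$

**LEMMA 2.6.** *Let $C=(1+c)I-c\mathbf 1\mathbf 1^T$ be of order $m\ge2$, with $0<c<1/(m-1)$. Every one-factor matrix $\Sigma\succ0$ of order $m$ satisfies*

$$F(C,\Sigma)+\ln|C|\ge(m-1)\ln(1-c^2).$$

*Proof.* The sublevel sets of $F(C,\cdot)$ are compact and the model is closed in the positive definite cone. We may therefore take $\Sigma$ to be a minimizer. Let $K=\Sigma^{-1}$.

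Suppose first that for some $i$ all off-diagonal entries of $K$ outside row and column $i$ are nonpositive. In those positions $C$ has the entry $-c$ and $C^{[i]}$ has the entry $c^2$, while elsewhere the two matrices agree. So $\mathrm{Tr}(CK)\ge\mathrm{Tr}(C^{[i]}K)$, and

$$F(C,\Sigma)+\ln|C|\ge F(C^{[i]},\Sigma)+\ln|C^{[i]}|\ge(m-1)\ln(1-c^2).$$

(This is the duality argument for sign-constrained inverse covariance matrices, cf. [10].) It applies if some $\Psi_{ii}=0$, because the entries in question then vanish.

In the remaining case $K=\Psi^{-1}-ww^T$, and we may assume $w\ne0$. Stationarity in $(\Psi,w)$ shows that $\Sigma$ has unit diagonal and that

$$Cw=\Sigma w=\nu\Psi w,\qquad \nu=(1-w^T\Psi w)^{-1}.$$

For fixed $\Psi$ and fixed $w^T\Psi w$, the vector $w$ maximizes $w^TCw$. Hence $\nu\Psi\succeq C$, which is the classical eigenvector condition [11]. The diagonal matrix $G=\nu\Psi-(1+c)I$ thus satisfies

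$$G+c\mathbf 1\mathbf 1^T\succeq0,\qquad Gw=-c(\mathbf 1^Tw)\mathbf 1.$$

If $\mathbf 1^Tw\ne0$, then $G$ has no zero diagonal entry and at most one negative one. All but at most one of the $w_a$ then have the same sign, and the first argument applies.

If $\mathbf 1^Tw=0$, then $\Psi$ is constant on the support of $w$, which has some size $n\ge2$. Off the support, $\Sigma$ is the identity. On the support it has trace $n$, one eigenvalue $1+c$, and $n-1$ equal eigenvalues. Hence

$$|\Sigma|=(1+c)\Big(1-\frac c{n-1}\Big)^{n-1}\ge1-c^2.$$

Stationarity also gives $\mathrm{Tr}(CK)=m$. So $F(C,\Sigma)+\ln|C|=\ln|\Sigma|$, and the assertion follows. $\square$

Now let $k=1$. Partition the variables into $m\ge2$ groups, each with at least $\ell+1$ members, where $\ell\ge1$. Let $\gamma_a$ be the sum of $b_i^2=\lambda_i^2/\psi_i$ over group $a$, where $\lambda_i$ and $\psi_i$ are the specified loadings and unique variances. Choose orthonormal vectors $u_{a0},\dots,u_{a\ell}$ supported on group $a$ such that $B=\sum_a\sqrt{\gamma_a}\,u_{a0}$. Put

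$$d=\sum_a\ln(1+\gamma_a)-\ln\Big(1+\sum_a\gamma_a\Big),\qquad \bar t=\min\Big\{1,\ (m-1)\sqrt{1-e^{-d/(m-1)}}\Big\}.$$

**THEOREM 2.7.** *For $k=1$ and $0\le t<\bar t$, the matrix*

$$S=\Sigma_0-\frac t{m-1}\sum_{l=1}^{\ell}\sum_{a\ne a'}u_{al}u_{a'l}^T$$

*is positive definite, has $\Sigma_0$ as its unique global minimizer, and satisfies $F(S,\Sigma_0)=\ell\,\delta_m(t)$. In particular, every $\delta\ge0$ is attainable if the variables can be split into three groups of size at least two with all $\gamma_a\ge1$.*

*Proof.* The perturbation is a sum of $\ell$ matrices of the form (2.4) with orthogonal ranges. This gives positive definiteness and the value of the discrepancy. By Lemma 2.1 and continuity in $t$, it suffices to prove $F(S,\Sigma)\ge F(S,\Sigma_0)$ for $0<t<\bar t$ and $\Psi\succ0$.

Let $T=I+\sum_a\gamma_au_{a0}u_{a0}^T$. This is the block diagonal part of both $S$ and $\Sigma_0$, and $d=\ln|T|-\ln|\Sigma_0|$. Write

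$$K=T^{1/2}\Sigma^{-1}T^{1/2}=D-ww^T,$$

with $D$ block diagonal. Let $z_l\in\mathbb R^m$ have entries $u_{al}^Tw$. By (2.2),

$$F(S,\Sigma)-F(S,\Sigma_0)=d+h(K)-\sum_{l=0}^\ell z_l^T(C_l-I)z_l. \tag{2.13}$$

Here $C_1=\dots=C_\ell$ is the matrix of Lemma 2.6 with $c=t/(m-1)$. The correlation matrix $C_0$ has off-diagonal entries $[\gamma_a\gamma_{a'}/((1+\gamma_a)(1+\gamma_{a'}))]^{1/2}$ and determinant $e^{-d}$. We show that the right side of (2.13) is nonnegative whenever $D$ is block diagonal and $D-ww^T\succ0$. By perturbing $w$, we may assume that no entry of any $z_l$ is zero.

Let $z\in\mathbb R^m$ have nonzero entries, and let $z^2$ be the vector of their squares. After changing signs in the definition of $\Phi$, we have $\Phi(z^2)=h(A)$ for a matrix $A=I+\mathrm{diag}\,\beta-zz^T\succ0$. Its inverse is a one-factor matrix, and

$$\Phi(z^2)-z^T(C_l-I)z=F(C_l,A^{-1})+\ln|C_l|\ge-d. \tag{2.14}$$

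For $l=0$ the inequality holds because $F\ge0$. For $l\ge1$ it follows from Lemma 2.6 and $t<\bar t$.

By the second assertion of Lemma 2.5, for each $\eta>0$ there are unique $\theta_l>0$ with $\Phi(z_l^2/\theta_l)=\eta$. Their sum decreases continuously from $\infty$ to $0$ as $\eta$ grows. Choose $\eta$ so that the sum is 1. Applying (2.14) to $z_l/\sqrt{\theta_l}$, and then quasiconcavity, gives

$$\sum_lz_l^T(C_l-I)z_l\le d+\eta\le d+\Phi(x),\qquad x=\sum_lz_l^2.$$

The compression of $K$ to the orthonormal vectors $x_a^{-1/2}\sum_l(z_l)_au_{al}$, $a=1,\dots,m$, is a diagonal matrix minus $\sqrt x\sqrt x^{\,T}$. Compression cannot increase $h$, by Fischer's determinant inequality and $h\ge0$. Thus $\Phi(x)\le h(K)$, and (2.13) is nonnegative.

For the last assertion take $m=3$ and $\ell=1$. Then $\bar t=1$ as soon as $d\ge\ln(16/9)$. The number $d$ is nondecreasing in each $\gamma_a$, and it equals $\ln2$ when all $\gamma_a=1$. $\square$

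For $m=2$ the theorem also follows from Browne's solution of the inter-battery problem by canonical correlations [5]. In that case $\bar t<1$, so the construction needs at least three groups to give an unbounded range.

**3. Numerical illustrations.** Chun and Shapiro [7, Table 3.1] consider $p=7$, $k=1$ and

$$\Lambda_0=(0.6916,\ 1.2404,\ 0.7971,\ 0.9011,\ 0.5761,\ 1.5620,\ 0.8117)^T,$$

$$\Psi_0=\mathrm{diag}(0.8727,\ 0.6480,\ 1.0672,\ 1.0614,\ 3.0594,\ 1.8551,\ 1.3567).$$

The groups $\{1,2\}$, $\{3,4\}$, $\{5,6,7\}$ have $\gamma_a\approx2.92,\ 1.36,\ 1.91$. By Theorem 2.7, every $\delta\ge0$ is attainable. In the original units one can take

$$S=\Sigma_0-\frac t2\sum_{a\ne a'}v_av_{a'}^T,\qquad 0\le t<1,$$

where $v_a=\Psi_0^{1/2}u_{a1}$ are, after rounding,

$$v_1=0.842e_1-0.349e_2,\qquad v_2=0.775e_3-0.682e_4,\qquad v_3=0.707e_6-0.995e_7.$$

Very large discrepancies require a nearly singular $S$, but the earlier values can be exceeded far from singularity. The groups $\{2,5,7\}$ and $\{1,3,4,6\}$ allow $\ell=2$ and give $\bar t\approx0.7556$. At $t=0.75$ the eigenvalues of $\Sigma_0^{-1}S$ lie in $[0.25,1.75]$. Table 3.1 compares the values given by (2.5) with the rescaled values reported in [7, Table 3.4].

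TABLE 3.1. *ML discrepancies with the specified minimizer*

| Construction | Discrepancy | Global optimality |
|---|---|---|
| Cudeck–Browne, as run in [7] | 0.3523 | checked numerically |
| First order method of [7] | 0.8638 | checked numerically |
| First and second order method of [7] | 1.3601 | checked numerically |
| Theorem 2.7, $m=2$, $\ell=2$, $t=0.75$ | 1.6534 | proved |
| Theorem 2.7, $m=3$, $\ell=1$, $t=0.99$ | 3.8009 | proved |
| Theorem 2.7, $m=3$, $\ell=1$, $t\uparrow1$ | unbounded | proved |

**4. Discussion.** In the regimes where our bounds meet, the range of *ML* discrepancies is limited by Heywood cases. The specified minimizer is lost once a factor is better spent on reproducing the correlations of a single variable. The perturbations (2.4) delay this by spreading the misfit almost evenly over the variables. They require no semidefinite programming and no refitting. All attainability statements remain valid for any covariance structure that contains $\Sigma_0$ and lies in $\mathfrak S_k$, such as a confirmatory factor model with uncorrelated errors.

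The constant $C_k$ has not been computed, and we do not claim that the exponent $1/8$ is best possible. For $k\ge2$ and large leverages, both bounds of Theorem 2.2 hold, but we have not shown that they are close. The corresponding problem for generalized least squares discrepancies is not treated here.
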